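# Asynchronous Consensus over Matrix-Weighted Networks: Counterexamples and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rao and Vyavahare state that randomly activated agents reach vector consensus almost surely on every directed network with a spanning tree and positive definite edge weights. This statement is false, so it has no proof at full strength. It fails for three agents in the plane at every step size. We give a short proof of a corrected theorem, which assumes that each strongly connected component has symmetric or balanceable weights and that the step size obeys a spectral bound. With the original step-size range, this covers all scalar networks, and symmetric or acyclic networks in dimension at most four. In dimension two, it covers every graph on which the original statement holds for all weights. These are the graphs with a spanning tree in which each agent on a directed cycle has exactly one in-neighbor.

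**Index Terms.** Multi-agent systems, matrix weights, asynchronous consensus, random matrix products.

## I. Introduction

Sensors and robots often have to agree on a vector whose coordinates are coupled. A common model attaches a positive definite matrix to each communication link, and lets an agent correct its state by a weighted sum of its disagreements with its neighbors. When there is no common clock, the agents make these corrections one at a time, in random order.

The main result of Rao and Vyavahare [1, Theorem 1] asserts that a directed spanning tree then suffices for almost sure consensus. For scalar weights this is true, because each update is a convex combination. Matrix weights also turn the disagreement vectors, and the assertion fails. We show how it fails and give a short proof of a corrected version.

### A. Related Work

Consensus with symmetric matrix weights was studied in [2], [3]. Synchronous updates with spectral step-size bounds appear in [4]. For directed networks, [5] treats leader-following graphs and [6] treats weight-balanced graphs; see also [7]. The recent work [8] uses a balance condition with a scalar multiplier at each agent. The randomized model of [9] updates two agents at a time, and is analyzed there through first and second moments.

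Our Lyapunov functions come from earlier work. The first is the Laplacian energy of [2], [3]. Its decrease under one update is the block form of the usual identity for Gauss–Seidel iteration and randomized coordinate descent [10]. The second is the weighted sum of squares used for balanced digraphs in [11], [6], [8], here with matrix multipliers. Joining such functions along a triangular system is also a standard device.

We recall that [2] includes a numerical example in which synchronization is lost without symmetry. We have not rechecked that example, and we claim no priority for the phenomenon. Instability under fast random switching is proved for certain planar continuous-time systems in [12]. The Appendix proves the discrete-time version that we need.

### B. Main contributions

1. We disprove [1, Theorem 1] in two independent ways (Examples 1 and 2).
2. We prove almost sure consensus when every component is symmetric or balanceable and the step size obeys a spectral bound (Theorem 1). The proof consists of two quadratic identities and a weighted sum of norms. It needs no ergodic theorem for stochastic matrices, no Borel–Cantelli argument and no Jordan form.
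3. In each dimension $d\ge2$, we determine the graphs on which all positive definite weights give consensus for small step sizes (Theorem 2). Theorem 1 covers all of them.

Section II gives the model and the counterexamples. Sections III and IV contain the entire convergence proof. Section V and the Appendix serve only to show that a restriction on the graph or the weights is necessary. Section VI concludes.

### C. Notations

We write $|u|$ for the Euclidean norm, $\|S\|$ for the spectral norm, and $|u|_S^2=u^TSu$. Positive definite matrices are understood to be symmetric. The all-ones vector in $\mathbb R^d$ is $\mathbf 1$. A *component* is a strongly connected component. Directed cycles may have length two.

## II. System Model

Let $G$ be a directed graph without loops on the agents $V=\{1,\dots,n\}$, where $n\ge2$. Agent $i$ receives information from its in-neighbors $j\in\mathcal N_i$ through positive definite weights $W_{ij}\in\mathbb R^{d\times d}$. We set $W_{ij}=0$ for $j\notin\mathcal N_i$. Throughout, $G$ has a spanning tree, meaning that information from some agent can reach all the others.

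### A. Asynchronous update model

For a state $x=(x_1,\dots,x_n)\in(\mathbb R^d)^n$, put
$$g_i(x)=\sum_j W_{ij}(x_j-x_i),\qquad D_i=\sum_jW_{ij}.$$
Given a step size $\tau>0$, let $U_i$ be the linear map that adds $\tau g_i(x)$ to $x_i$ and leaves the other agents unchanged. The states evolve by
$$X(t+1)=U_{v_t}X(t),\tag{1}$$
where the $v_t$ are independent and uniform on $V$.

**Definition 1.** The network reaches *global consensus* if $X_i(t)-X_j(t)\to0$ for all $i,j$.

The step sizes allowed in [1] form the interval $\mathcal R=(0,1/(2\mu))$, where $\mu$ is the largest entry of any $D_i$. For $\tau\in\mathcal R$,
$$\tau\|D_i\|\le\tau\operatorname{tr}D_i<d/2.\tag{2}$$

### B. The original claim and two counterexamples

**Claim** ([1, Theorem 1]). *For all positive definite weights, all $\tau\in\mathcal R$ and all initial states, rule (1) reaches global consensus almost surely.*

**Example 1 (no step size works).** Take $n=3$, $d=2$ and
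$$W_{12}=\begin{bmatrix}1&-1\\-1&2\end{bmatrix},\quad W_{21}=\begin{bmatrix}1&2\\2&5\end{bmatrix},\quad W_{31}=\begin{bmatrix}5&2\\2&1\end{bmatrix},$$
$$W_{13}=\begin{bmatrix}2&-1\\-1&1\end{bmatrix},\quad W_{23}=\begin{bmatrix}2&3\\3&5\end{bmatrix},\quad W_{32}=\begin{bmatrix}5&3\\3&2\end{bmatrix}.$$
Each matrix has a positive diagonal and determinant $1$, so it is positive definite. At the state $x_1=(0,0)$, $x_2=(1,0)$, $x_3=(0,1)$,
$$\begin{aligned}g_1(x)&=(1,-1)+(-1,1)=0,\\ g_2(x)&=(-1,-2)+(1,2)=0,\\ g_3(x)&=(-2,-1)+(2,1)=0.\end{aligned}$$
No agent ever moves, whatever the step size and the order of updates.

The failure is not confined to this state. On each sample path, the initial states that lead to consensus form a proper linear subspace. By Fubini's theorem, consensus fails almost surely from Lebesgue-almost every initial state.

**Example 2 (the range $\mathcal R$ is too large).** Let $d\ge5$ and let $G$ be arbitrary. Put $W_{ij}=(I+9\,\mathbf 1\mathbf 1^T)/|\mathcal N_i|$ for $j\in\mathcal N_i$. Then $\mathcal R=(0,1/20)$. Take $\tau=1/22$, so that $\alpha=\tau(1+9d)>2$.

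The states with every $x_i$ parallel to $\mathbf 1$ form an invariant space of dimension $n$. On this space $U_i$ has determinant $1-\alpha$, or $1$ if $\mathcal N_i$ is empty. It also fixes the consensus line pointwise. Modulo that line, every product of updates therefore has determinant of modulus at least $1$, and the products cannot tend to zero. Hence almost sure consensus fails for some vector of a basis.

For two agents that listen to each other, this example simply multiplies $X_1-X_2$ by $1-\alpha$ at every step.

**Remark 1.** The argument of [1] uses its Lemma 3, by which $(A+B)^t$ converges if $A+B$ is positive, $A$ has norm at most $1$, $A^t$ converges and $B^t\to0$. The scalars $A=1$, $B=1/2$ contradict this. Also, Lemma 9 of [1] exhibits $d$ fixed vectors but does not exclude further ones, such as the state in Example 1.

## III. Matrix Product Convergence

We need one fact about random products. It lets us treat the components separately.

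**Lemma 1.** *Let $A_1,\dots,A_n$ be block lower triangular maps of a finite-dimensional space $H=H_1\oplus\dots\oplus H_m$, with diagonal blocks $A_i^{kk}$. Suppose each $H_k$ carries a positive definite quadratic form $q_k$ such that*
$$\frac1n\sum_iq_k(A_i^{kk}y)<q_k(y)\qquad\text{for all nonzero }y\in H_k.$$
*Then there are $\kappa>0$ and $\rho\in(0,1)$ such that every solution of $Y(t+1)=A_{v_t}Y(t)$ satisfies $\mathbb E|Y(t)|\le\kappa\rho^t|Y(0)|$.*

*Proof.* Give $H_k$ the norm $N_k=\sqrt{q_k}$. By Cauchy–Schwarz and compactness of the unit spheres, there is $\rho_0\in(0,1)$ with $\frac1n\sum_iN_k(A_i^{kk}y)\le\rho_0N_k(y)$ for all $k$ and $y\in H_k$.

Let $b$ bound the operator norms of all off-diagonal blocks. For $0<\varepsilon<1$, define the norm $N(y)=\sum_k\varepsilon^kN_k(y^k)$, where $y^k$ is the $H_k$-part of $y$. Then
$$\frac1n\sum_iN(A_iy)\le\rho_0N(y)+b\sum_lN_l(y^l)\sum_{k>l}\varepsilon^k\le\Big(\rho_0+\frac{b\varepsilon}{1-\varepsilon}\Big)N(y).$$
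Choose $\varepsilon$ so that the last factor, $\rho$, is below $1$. Since $v_t$ is independent of $Y(t)$, induction gives $\mathbb EN(Y(t))\le\rho^tN(Y(0))$. All norms on $H$ are equivalent. ∎

## IV. Global Consensus in the Asynchronous Model

**Definition 2.** A component $C$ is *symmetric* if $W_{ij}=W_{ji}$ for all $i,j\in C$. It is *balanceable* if there are positive definite matrices $P_i$, $i\in C$, such that $P_i$ commutes with $W_{ij}$ for every $j\in\mathcal N_i$ and
$$\sum_{j\in C}P_iW_{ij}=\sum_{j\in C}P_jW_{ji}\qquad(i\in C).\tag{3}$$

A component consisting of one agent has both properties.

Because $G$ has a spanning tree, exactly one component has no in-neighbor outside itself. We call it the *root component*. For any component $C$, let $H_C$ be the space of states that vanish outside $C$, and let
$$Z_C=\{y\in H_C:\ y_j=y_i\text{ for all }i\in C,\ j\in\mathcal N_i\}.$$
For the root component, $Z_C$ consists of the states in $H_C$ that are constant on $C$. For every other component, $Z_C=\{0\}$. If $i\in C$, then $U_i$ maps $H_C$ into itself and fixes $Z_C$ pointwise.

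A *descent form* for $C$ is a positive semidefinite quadratic form $q$ on $H_C$, with null space $Z_C$, such that
$$\sum_{i\in C}\big(q(U_iy)-q(y)\big)<0\qquad\text{for all }y\in H_C\setminus Z_C.\tag{4}$$
In the next two proofs, $y\in H_C$ and $g_i=g_i(y)$.

**Lemma 2.** *A symmetric component $C$ with $\tau\|D_i\|<2$ for all $i\in C$ has a descent form.*

*Proof.* Let $L$ be the symmetric block matrix indexed by $C$, with diagonal blocks $D_i$ and off-diagonal blocks $-W_{ij}$. Thus $(Ly)_i=-g_i$. The form
$$q(y)=y^TLy=\frac12\sum_{i,j\in C}|y_i-y_j|^2_{W_{ij}}+\sum_{i\in C,\,j\notin C}|y_i|^2_{W_{ij}}$$
has null space $Z_C$. Expanding the square gives
$$q(U_iy)-q(y)=-2\tau|g_i|^2+\tau^2g_i^TD_ig_i\le-\tau\big(2-\tau\|D_i\|\big)|g_i|^2.$$
If $y\notin Z_C$, then $q(y)>0$, so $g_i\ne0$ for some $i\in C$. This gives (4). ∎

**Lemma 3.** *A balanceable component $C$ with $\tau\|D_i\|<1$ for all $i\in C$ has a descent form.*

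*Proof.* For $i\in C$ and $j\in\mathcal N_i$, the matrix $S_{ij}=P_iW_{ij}$ is positive definite, because its factors are positive definite and commute. Put
$$p(y)=\sum_{i\in C}|y_i|_{P_i}^2,\qquad e_i=\sum_{j\in\mathcal N_i}|y_j-y_i|^2_{S_{ij}}.$$
Then $p(U_iy)-p(y)=2\tau y_i^TP_ig_i+\tau^2|g_i|_{P_i}^2$. The linear term satisfies
$$2y_i^TP_ig_i=\sum_{j\in\mathcal N_i}\big(|y_j|^2_{S_{ij}}-|y_i|^2_{S_{ij}}\big)-e_i.$$
When we sum over $i\in C$, the differences with $j\in C$ cancel by (3). Those with $j\notin C$ are nonpositive, since $y_j=0$.

For the quadratic term, Cauchy–Schwarz and $P_iD_i=P_i^{1/2}D_iP_i^{1/2}$ give
$$|g_i|^4_{P_i}=\Big(\sum_{j\in\mathcal N_i}g_i^TS_{ij}(y_j-y_i)\Big)^2\le(g_i^TP_iD_ig_i)\,e_i\le\|D_i\|\,|g_i|_{P_i}^2\,e_i.$$
Hence $|g_i|_{P_i}^2\le\|D_i\|e_i$, and
$$\sum_{i\in C}\big(p(U_iy)-p(y)\big)\le-\tau\sum_{i\in C}\big(1-\tau\|D_i\|\big)e_i.$$
The right side is negative unless $y\in Z_C$.

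Now let $q(y)=\min_{z\in Z_C}p(y-z)$. This squared distance is a quadratic form with null space $Z_C$. If $z$ attains the minimum for $y$, then $q(U_iy)-q(y)\le p(U_i(y-z))-p(y-z)$. Summing over $i\in C$ gives (4). ∎

We can now prove the corrected theorem.

**Theorem 1.** *Let $G$ have a spanning tree and positive definite weights. Suppose that each component $C$ is either*

- *symmetric, with $\tau\|D_i\|<2$ for all $i\in C$, or*
- *balanceable, with $\tau\|D_i\|<1$ for all $i\in C$.*

*Then, from every initial state, the agents following (1) converge almost surely to a common vector. Their expected disagreement decays exponentially.*

*Proof.* Order the components $C_1,\dots,C_m$ so that the in-neighbors of $C_k$ lie in $C_1\cup\dots\cup C_k$. Then $C_1$ is the root component. Fix $r\in C_1$ and put $Y_i=X_i-X_r$. The process $Y$ lives in $H=\{y:y_r=0\}$, which is the direct sum of the spaces $H_k=H\cap H_{C_k}$.

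We have $Y(t+1)=A_{v_t}Y(t)$, where $A_i=U_i$ for $i\ne r$, and $A_r$ subtracts $\tau g_r(y)$ from each $y_j$ with $j\neq r$. These maps are block lower triangular. If $i\notin C_k$, then $A_i^{kk}$ is the identity. If $i\in C_k$, then $A_i^{kk}y-U_iy\in Z_{C_k}$ for all $y\in H_k$.

Lemmas 2 and 3 give a descent form $q_k$ for each $C_k$. It is positive definite on $H_k$, because $H_k\cap Z_{C_k}=\{0\}$. By (4), Lemma 1 applies, so $\mathbb E|Y(t)|\le\kappa\rho^t|Y(0)|$.

The sum $\sum_t|Y(t)|$ thus has finite mean and is almost surely finite. In particular, $Y(t)\to0$. Each increment of $X_r$ is bounded by a constant times $|Y(t)|$, so $X_r(t)$ converges too. ∎

**Remark 2.** The constant $2$ is sharp. For two agents with $W_{12}=W_{21}=W$, each step multiplies $X_1-X_2$ by $I-\tau W$.

Theorem 1 applies to arbitrary positive definite weights when the graph has the following property:

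$(\ast)$ *Every agent that lies on a directed cycle has exactly one in-neighbor.*

**Corollary 1.** *The conclusion of Theorem 1 holds for every $\tau\in\mathcal R$ in each of these cases:*

1. *$d\le4$, and either $G$ is acyclic or $W_{ij}=W_{ji}$ for all $i,j$;*
2. *$d\le2$, and $G$ satisfies $(\ast)$;*
3. *$d\le2$, and all weights commute;*
4. *all weights are diagonal.*

*If $\tau\in\mathcal R$ is replaced by $\tau\max_i\|D_i\|<1$, the restrictions on $d$ can be dropped.*

*Proof.* In case 1, every component is symmetric.

In case 2, a component with more than one agent is a directed cycle with no outside in-neighbor. The choice $P_i=D_i^{-1}$ makes both sides of (3) equal to $I$.

In cases 3 and 4, diagonalize the weights in a common orthonormal basis. Each coordinate gives a strongly connected scalar network $(w_{ij})$ on a component $C$. The Markov chain with these rates has a positive stationary distribution $\pi$, which satisfies $\pi_i\sum_{j\in C}w_{ij}=\sum_{j\in C}\pi_jw_{ji}$. Use $\pi_i$ as the corresponding diagonal entry of $P_i$.

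The step-size bounds follow from (2) in cases 1–3, and from $\|D_i\|\le\mu$ in case 4. ∎

## V. Failure of Consensus in the Asynchronous Model

We now show that $(\ast)$ cannot be weakened if the weights are to be arbitrary. The following lemma is proved in the Appendix.

**Lemma 4.** *Let $B_1,\dots,B_n$ be real square matrices whose mean has an eigenvalue with positive real part. For every sufficiently small $\tau>0$, there is an initial vector for which $y(t+1)=(I+\tau B_{v_t})y(t)$ is unbounded with positive probability.*

**Theorem 2.** *Let $d\ge2$ and let $G$ have a spanning tree.*

*(a) If $(\ast)$ holds, then rule (1) reaches global consensus almost surely for all positive definite weights and all initial states, provided $\tau\max_i\|D_i\|<1$.*

*(b) If $(\ast)$ fails, there are positive definite weights such that, for every sufficiently small $\tau>0$, the disagreement from some initial state is unbounded with positive probability.*

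*Proof.* Part (a) is contained in Corollary 1.

For (b), label a directed cycle $1,\dots,k$ so that $i+1\in\mathcal N_i$ for $i<k$, and so that agent $k$ has the in-neighbor $1$ and another in-neighbor $h$. Put $x_i=(i,i^2,0,\dots,0)$ on the cycle and $x_i=0$ elsewhere.

The points $x_1,x_h,x_k$ are distinct and lie on a parabola. Hence $u=x_1-x_k$ and $u'=x_h-x_k$ are linearly independent. We can therefore choose $f$ with $f^Tu>0$ and $(x_k-f)^Tu'>0$. Note also that $x_i^T(x_{i+1}-x_i)>0$ for $i<k$.

When $a^Tb>0$, the matrix $\Pi(a,b)=aa^T/(a^Tb)$ is positive semidefinite and sends $b$ to $a$. Set
$$W_{i,i+1}=\Pi(x_i,x_{i+1}-x_i)\ \ (i<k),\qquad W_{k1}=\Pi(f,u),\qquad W_{kh}=\Pi(x_k-f,u'),$$
and give the other edges weight zero. Then $g_i(x)=x_i$ for all $i$, so the linear map $g=(g_1,\dots,g_n)$ has eigenvalue $1$. Add a small positive multiple of $I$ to the weight of every edge. The weights become positive definite, and $g$ keeps an eigenvalue with positive real part.

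Write $U_i=I+\tau B_i$, so that $\sum_iB_i=g$. Each $B_i$ vanishes on the consensus states. It therefore acts on the quotient by those states, and $g$ keeps its nonzero eigenvalues there. Apply Lemma 4 on this quotient. ∎

Corollary 1, Theorem 2 and Example 2 together give the following.

**Corollary 2.** *Fix a graph $G$ with a spanning tree and at least two agents. On $G$, the Claim is*

- *true if $d=1$;*
- *true exactly when $(\ast)$ holds, if $d=2$;*
- *true when $G$ is acyclic and false when $(\ast)$ fails, if $d\in\{3,4\}$;*
- *false if $d\ge5$.*

## VI. Conclusion

A spanning tree and positive definite weights do not guarantee asynchronous vector consensus. Consensus does hold when each component is symmetric or balanceable and the step size obeys the bounds of Theorem 1, and one quadratic form per component proves it.

Corollary 2 decides the original claim for every graph and dimension except in one case: $d\in\{3,4\}$ and $G$ satisfies $(\ast)$ with a cycle as its root component. There we prove consensus when $\tau\max_i\|D_i\|<1$, and we leave the rest of $\mathcal R$ open. We have not examined the signed-network results of [1].

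## Appendix: Proof of Lemma 4

We compare the probabilities of leaving and entering an expanding cone, in the manner of Freidlin–Wentzell theory.

Let $A$ be the mean of the $B_i$. Split the space into $A$-invariant parts $H^+\oplus H^-$, belonging to the eigenvalues with positive and nonpositive real part. Pass to the quotient by the largest subspace of $H^-$ that is invariant under every $B_i$. We may thus assume that $H^-$ contains no nonzero subspace of this kind.

In this proof we use the norm $|y|=\max(|y^+|,|y^-|)$ and its operator norm. Put $K=\{y:|y^-|\le|y^+|\}$. Let $a(u)$ be the minimum of $|e^{uA}y|$ over unit vectors $y\in H^+$, and let $b(u)$ be the norm of $e^{uA}$ on $H^-$. As $u\to\infty$, $a(u)$ grows exponentially and $b(u)$ at most polynomially.

*Step 1: Concentration.* McDiarmid's inequality [13] concerns a function $F$ of $T$ independent variables. If changing one variable changes $F$ by at most $\gamma$, then $\mathbb P(|F-\mathbb EF|\ge\eta)\le2\exp(-2\eta^2/(T\gamma^2))$.

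Fix $u,\eta>0$, and let $T=T(\tau)$ satisfy $\tau T\to u$ as $\tau\to0$. The product $\Phi_T$ of $T$ random factors has mean $(I+\tau A)^T$, which tends to $e^{uA}$. Changing one factor changes $\Phi_T$ by $O(\tau)$. Applying the inequality to each entry gives $c>0$ such that, for small $\tau$,
$$\mathbb P\big(\|\Phi_T-e^{uA}\|>\eta\big)\le e^{-c/\tau}.\tag{5}$$

*Step 2: Staying in $K$.* Fix $s\ge1$ with $a(s)\ge4$ and $b(s)\le a(s)/2$. A map within distance $1$ of $e^{sA}$ sends each unit vector of $K$ to a vector $z$ with
$$|z^+|\ge a(s)-1\ge a(s)/2+1\ge|z^-|.$$
Such a map preserves $K$ and at least triples norms there. From now on $T=\lfloor s/\tau\rfloor$, and $c$ is the constant of (5) for $u=s$ and $\eta=1$.

*Step 3: Entering $K$.* Fix $\varepsilon\in(0,1)$ with $\varepsilon\log n<c$. Consider the products
$$R=e^{s_lB_{i_l}}\cdots e^{s_1B_{i_1}},\qquad s_j\ge0,\quad\sigma=\sum_js_j\le\varepsilon.$$
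Every $y\ne0$ has $Ry\notin H^-$ for some such $R$. Otherwise, differentiating at $s_1=\dots=s_l=0$ would place $y$ and all the vectors $B_{i_l}\cdots B_{i_1}y$ in $H^-$. Their span would be a nonzero common invariant subspace.

By compactness, there are $\delta>0$ and a finite family of these products such that each unit vector $y$ has $|(Ry)^+|\ge\delta$ for some member $R$. Choose an integer $M\ge1$ so large that every member satisfies
$$a(u)\delta\ge b(u)\|R\|+2,\qquad\text{where }u=Ms-\sigma.\tag{6}$$

Given a unit vector $y$ and its $R$, prescribe the first $\lfloor s_1/\tau\rfloor$ indices to be $i_1$, the next $\lfloor s_2/\tau\rfloor$ to be $i_2$, and so on. This event has probability at least $n^{-\varepsilon/\tau}$. As $\tau\to0$, the prescribed product tends to $R$. The remaining factors of $\Phi_{MT}$ are independent of this event, and by (5) their product tends in probability to $e^{uA}$.

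Hence, for small $\tau$, we have $\|\Phi_{MT}-e^{uA}R\|\le1$ with probability at least $p=\frac12n^{-\varepsilon/\tau}$. In that case (6) gives $\Phi_{MT}y\in K$. The threshold on $\tau$ does not depend on $y$, because the family is finite.

*Step 4: Growth.* Start from a nonzero $y(0)\in K$. Put $z_k=y(kMT)$, $\theta=Me^{-c/\tau}$ and $\beta_k=\mathbb P(z_k\notin K)$. Steps 2 and 3 give
$$\beta_0=0,\qquad\beta_{k+1}\le\theta+(1-p)\beta_k.$$
Thus $\beta_k\le\theta/p$ for all $k$. By the choice of $\varepsilon$, this bound tends to zero with $\tau$.

Let $\xi_k=\log|z_{k+1}|-\log|z_k|$. Each factor changes the logarithm of the norm by $O(\tau)$. So $|\xi_k|$ is bounded by a constant that is independent of $k$ and of small $\tau$. By Step 2, $\xi_k\ge\log3$ outside an event of probability at most $\theta+\theta/p$. For small $\tau$ it follows that $\mathbb E\xi_k\ge1$ for all $k$.

Fatou's lemma, applied to the bounded averages of the $\xi_k$, gives
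$$\mathbb E\Big[\limsup_{k\to\infty}\frac1k\log|z_k|\Big]\ge1.$$
Hence $y(t)$ is unbounded with positive probability. ∎
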